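# The Price of Rank: How Far Pre-training Must Move a Randomly Initialised Deep Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep linear networks with Gaussian weights collapse to rank one. Daneshmand, Kohler, Bach, Hofmann and Lucchi showed that batch normalization prevents this, and found experimentally that a rank-increasing pre-training step can take its place. We determine how much rank any such step can deliver. For a very deep network of width $d$, we measure cost by the squared displacement of the weights per layer, in units of their initial variance. Keeping stable rank $k$ in every layer costs $\Theta(k^3/d)$ if the layers are treated one at a time. If the whole network may be inspected, the cost is $k^5/d^3$, up to a factor $O(\log^2(d/k))$. If the norms of the activations must also stay stable, we find the cost up to constants: it is $\Theta(k^4/d^2)$ for weight variance $1/d$ and $\Theta(k^5/d^3)$ for variance $2/d$. The lower bounds place no limit on computation, and the upper bounds come from explicit constructions.

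## 1 Introduction and related work

The singular values of a long product of Gaussian matrices separate exponentially [10, 15]. A deep linear network at initialization therefore maps all inputs close to one line [17]. Daneshmand et al. [5] proved that batch normalization (BN) counteracts this collapse. Under assumptions on an invariant distribution, linear residual networks with BN have depth-averaged rank $\Omega(\sqrt d)$.

Later work showed that BN makes small batches nearly orthogonal, assuming a lower bound on the singular values [6]. With orthogonal weights it makes full-rank square batches orthogonal in the limit [13]. The effects of skip connections and of the placement of normalization have also been studied [9]. These results concern the architecture or the law from which the weights are drawn.

### 1.1 On repairing a random initialization

A second remedy is proposed in [5]. One keeps the unnormalized network and its random weights, and runs gradient ascent on a stable rank $r(H)$ of the hidden representations. This was done both layer by layer and end to end, and it outperformed BN on deep networks. It raises a question that does not depend on the optimizer: **how far is a Gaussian network from the nearest network that has rank $k$ in every layer?**

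We know of no earlier bound of the right order. The collapse result of [5, Lemma 3] concerns unperturbed weights. Hu, Xiao and Pennington [12] show that the decay of the norm of a Gaussian product survives perturbations, but only ones that vanish rapidly with depth. Evans and Tanner [8] study minimal weight changes that alter a network's output. Engelken [7] pre-trains recurrent networks by pushing $k$ Lyapunov exponents towards zero, and evaluates this experimentally. In dynamics, Bochi and Viana [2] show that arbitrarily small perturbations can close gaps between Lyapunov exponents when there is no dominated splitting. Equal limiting exponents, however, do not imply high rank at intermediate layers.

### 1.2 Contributions

**(i)** We prove that rank collapse is quantitatively robust. Our lower bounds on the displacement do not decay with depth. The main ones hold simultaneously for all perturbations, including those chosen with full knowledge of the weights and the data.

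**(ii)** We construct pre-training procedures that attain these bounds, in one case up to a logarithmic factor. They show that optimal layer-wise pre-training is more expensive than necessary by a factor of order at least $(d/k)^2$.

The resulting orders of magnitude are below. Unit cost corresponds to moving one weight per layer by one standard deviation.

| Pre-training | Cost of rank $k$ | Rank at unit cost |
|---|---|---|
| Layer-wise | $k^3/d$ | $d^{1/3}$ |
| Arbitrary, stable norms, variance $1/d$ | $k^4/d^2$ | $d^{1/2}$ |
| Arbitrary, stable norms, variance $2/d$ | $k^5/d^3$ | $d^{3/5}$ |
| Arbitrary, no condition on norms | $k^5/d^3$, up to logarithms | $d^{3/5}$, up to logarithms |

## 2 Background and Preliminaries

**Network description.** Fix an input $X\in\mathbb R^{d\times N}$ of rank $d$. Let $W_1,\dots,W_L$ be independent $d\times d$ standard Gaussian matrices, meaning that their entries are i.i.d. $\mathcal N(0,1)$. After pre-training, the representations are

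$$H_\ell=n^{-1/2}(W_\ell+\Delta_\ell)H_{\ell-1},\qquad H_0=X. \tag{1}$$

The *scale* $n\le d$ sets the effective weight variance $1/n$. The choice $n=d$ preserves squared norms in expectation, and $n=d/2$ is the initialization of He et al. [11].

**Definition 1 (Pre-training).** A *procedure* computes $\Delta=(\Delta_1,\dots,\Delta_L)$ from $X$, the weights and independent randomness. It is *layer-wise* if $\Delta_\ell$ does not use $W_{\ell+1},\dots,W_L$. The *cost* of $\Delta$ is

$$D=\frac1L\sum_{\ell=1}^L\|\Delta_\ell\|_F^2 .$$

For comparison, $\mathbb E\|W_\ell\|_F^2=d^2$.

**Rank notions.** We use the pre-training objective of [5],

$$r(H)=\|H\|_F^4/\|H^\top H\|_F^2\le \operatorname{rank}(H),\qquad r(0)=0 .$$

We say that $\Delta$ *keeps rank $k$* if $r(H_\ell)\ge k$ for all $1\le \ell\le L$. This does not depend on $n$. A procedure keeps rank $k$ if its output does so almost surely. We also use the *pooled rank*

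$$R=\Big(\frac1L\sum_{\ell=1}^L\|H_\ell\|_F^2\Big)^2\Big/\Big(\frac1L\sum_{\ell=1}^L\|H_\ell^\top H_\ell\|_F^2\Big),$$

with $0/0=0$. Under BN the norms $\|H_\ell\|_F$ are constant, so $R$ is the harmonic mean of the $r(H_\ell)$. This is the quantity that the proof in [5] bounds from below. In general, if $\Delta$ keeps rank $k$ and the norms vary by at most a factor $\Lambda$, then $R\ge k/\Lambda^2$.

Throughout, $k$ is an integer, and $c,C>0$ are absolute constants that may change from line to line.

## 3 Rank has a polynomial price at large depth

### 3.1 Main result

**Theorem 1.** *Let $C\log d\le k\le cd$ and $L\ge d^5$.*

*(a) With probability at least $1-e^{-ck}$ over the weights, every $\Delta$ that keeps rank $k$ satisfies*

$$D\ge \frac{c\,k^5}{d^3\log^2(d/k)} .$$

*(b) There is a procedure that keeps rank $k$ and has $\mathbb E D\le Ck^5/d^3$.*

Thus a root-mean-square relative change $\varepsilon=\sqrt D/d$ of the weights buys rank $d\,\varepsilon^{2/5}$, up to logarithms, and no more. The rank $\sqrt d$ that [5] guarantees for BN can be had at cost $O(d^{-1/2})$.

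**Why every layer is constrained.** The last layer alone can be repaired at vanishing cost. Replacing $W_L$ by a small multiple of a matrix that whitens $H_{L-1}$ gives $r(H_L)=d$ with $\mathbb ED=O(d^2/L)$, and leaves all earlier layers as they were.

### 3.2 Comparison with layer-wise pre-training

**Theorem 2.** *Let $C\log d\le k\le cd$ and $L\ge d^5$.*

*(a) Every layer-wise procedure that keeps rank $k$ has $\mathbb ED\ge ck^3/d$.*

*(b) There is a layer-wise procedure that keeps rank $k$ and has $\mathbb ED\le Ck^3/d$.*

The bound applies whatever objective is optimized in each layer. It also covers data-dependent normalizations that multiply $W_\ell$ by a matrix computed from the current pre-activations.

## 4 The role of the initialization variance

A replacement for BN should also keep the activations from exploding or vanishing. With this requirement the cost depends on the scale, and we determine it without logarithmic loss. Put

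$$\Phi_n(k)=\frac{k^5}{n^2\,(d-n+k)} .$$

**Theorem 3.** *Let $n\le d$ be an integer, $C\log d\le k\le cn$ and $L\ge d^5$.*

*(a) With probability at least $1-e^{-ck}$, every $\Delta$ with $R\ge k$ satisfies $D\ge c\,\Phi_n(k)$.*

*(b) There is a procedure with $\mathbb ED\le C\,\Phi_n(k)$ that keeps rank $k$ and has $R\ge k$. Moreover, all non-zero singular values of all of $H_1,\dots,H_L$ lie within a factor $C$ of one another.*

**Where the exponents come from.** The following picture is informal. A product of standard Gaussian matrices has squared growth rates close to $d,d-1,\dots,1$. A band of $k$ adjacent directions therefore stays well conditioned for about $T=d/k$ layers. Gradually replacing the signal in the band by a fresh one needs a relative correction $1/T$ on $k$ directions. This costs $dk/T^2=k^3/d$.

In suitable coordinates, the band leaks into the slower directions. The leaks from $T$ layers accumulate, which multiplies the squared signal by $T$ while the correction stays the same. Finding these coordinates requires the later weights, and the cost drops to $k^4/d^2$. At variance $2/d$ the band lies in the middle of the spectrum, and the faster directions provide a second factor $T$. This parallels the greater sensitivity of bulk eigenvalues of non-Hermitian random matrices [3].

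**Limitations.** We treat linear networks with Gaussian weights and no skip connections. We have not optimized the threshold $d^5$, and we do not know whether the logarithm in Theorem 1 can be removed. The constructions establish distances and make no claim about trainability. In particular, the one for $n=d/2$ relies on exact cancellation in the fast directions.

# Appendix

## A Preliminaries

From now on $\log d\le k\le cd$, $L\ge d^5$ and $p=8k$. Taking $c$ small forces $d$ and $k$ to be large. We write $\delta_j=\|\Delta_j\|_F$. We use $|x|$ for the Euclidean norm and $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$ for a real random variable $\xi$.

**Moments.** Let $\sigma_{\max}(A)$ and $\sigma_{\min}(A)$ be the largest and smallest values of $|Ax|$ over unit vectors $x$. For a random matrix $A$, put

$$[A]=\sup_{|x|=1}\big\||Ax|\big\|_p,\qquad \overline\sigma(A)=\|\sigma_{\max}(A)\|_p,\qquad \underline\sigma(A)=\|\sigma_{\min}(A)^{-1}\|_p^{-1}.$$

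If $A$ and $B$ are independent, then $[AB]\le[A][B]$. For a unit vector $x$, let

$$h_x(A)=\min\{|Ay|:\langle x,y\rangle=1\}.$$

For injective $A$ this equals $(x^\top(A^\top A)^{-1}x)^{-1/2}$. The product formulas for even moments of the chi distribution give

$$\|\chi_m\|_p^2\le m+p,\qquad\text{and}\qquad \|\chi_m^{-1}\|_p^{-2}\ge m-p\quad\text{if } m>p. \tag{2}$$

**Lemma 4.** *If $A$ has $m$ columns, then $\overline\sigma(A)^2\le e(1+m/p)[A]^2$. If $m=k$, then $\overline\sigma(A)\le2[A]$ and $\underline\sigma(A)^{-1}\le2\sup_x\|h_x(A)^{-1}\|_p$.*

*Proof.* For an independent standard Gaussian vector $g$,

$$\overline\sigma(A)^p\,\mathbb E|g_1|^p\le\mathbb E|Ag|^p\le[A]^p(m+p)^{p/2}.$$

Now use $\mathbb E|g_1|^p=(p-1)!!\ge(p/e)^{p/2}$. For the last claim, apply the bound to $(A^\top A)^{-1/2}$. ∎

**Wishart factors.** Let $S\sim\mathcal W_m(\nu,\Sigma)$ be Wishart with $\nu\ge m$, and let $M$ be a fixed injective $m\times i$ matrix. By [14, Theorems 3.2.5 and 3.2.11],

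$$M^\top SM\sim\mathcal W_i(\nu,M^\top\Sigma M),\qquad (M^\top S^{-1}M)^{-1}\sim\mathcal W_i\big(\nu-m+i,(M^\top\Sigma^{-1}M)^{-1}\big).$$

We omit $\Sigma$ when it is the identity. Call an $m\times m$ random matrix $F$ a *forward factor of index $\nu$* if $nF^\top F\sim\mathcal W_m(\nu)$. Call it a *backward factor of index $\nu$* if $n(F^\top F)^{-1}\sim\mathcal W_m(m+\nu)$. For a fixed unit vector $y$ and a fixed injective $M$ with $k$ columns, the facts above give

$$\begin{array}{llll}
\text{forward:}& |Fy|\sim\dfrac{\chi_\nu}{\sqrt n}, & \dfrac{h_x(FM)}{h_x(M)}\sim\dfrac{\chi_{\nu-k+1}}{\sqrt n}, & [F]^2\le\dfrac{\nu+p}{n};\\[3mm]
\text{backward:}& |Fy|\sim\dfrac{\sqrt n}{\chi_{\nu+1}}, & \dfrac{h_x(FM)}{h_x(M)}\sim\dfrac{\sqrt n}{\chi_{\nu+k}}, & [F]^2\le\dfrac{n}{\nu+1-p}\ \ (\nu\ge p).
\end{array}\tag{3}$$

The next lemma is a block version of the classical triangular reduction of Gaussian products (see [15]).

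**Lemma 5.** *Let $(W_j)$ be a finite sequence of independent standard Gaussian $d\times d$ matrices, and let $0\le\nu\le d$. Using auxiliary randomness, one can choose Haar orthogonal matrices $O_j$ in either of two ways.*

*(a) $O_j$ uses only $(W_i)_{i\le j}$, and $O_jW_jO_{j-1}^\top=\begin{pmatrix}A_j&0\\ \Gamma_j&B_j\end{pmatrix}$.*

*(b) $O_j$ uses only $(W_i)_{i>j}$, and $O_jW_jO_{j-1}^\top=\begin{pmatrix}B_j&0\\ \Gamma_j&A_j\end{pmatrix}$.*

*In each case $A_j$, of size $\nu\times\nu$, and $\Gamma_j$ are standard Gaussian. The matrix $B_j$ is symmetric positive definite with $B_j^2\sim\mathcal W_{d-\nu}(d)$. All the $O_j,A_j,B_j,\Gamma_j$ are independent.*

*Proof.* For (a), start from an independent Haar matrix. Given the past, $W_jO_{j-1}^\top=(G'\ \ G'')$ is standard Gaussian, where $G''$ has $d-\nu$ columns. In the polar decomposition $G''=QB_j$, the frame $Q$ is uniform and independent of $B_j$. Complete it uniformly to $O_j^\top=(Q^\perp\ \ Q)$. Then $O_jG'$ is standard Gaussian and independent of $(O_j,B_j)$. This joint law does not depend on the past.

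For (b), apply (a) to the transposed matrices in reverse order, transpose back, and exchange the two blocks of coordinates. ∎

Here $n^{-1/2}A_j$ and $n^{-1/2}B_j$ are forward factors of indices $\nu$ and $d$, and $n^{1/2}B_j^{-1}$ is a backward factor of index $\nu$. The same holds for their transposes.

## B A local upper bound on the rank

Put

$$f_j=\|H_j^\top H_j\|_F^{1/2},\qquad a=d-n+k,\qquad \kappa=\sqrt{na}/k,\qquad \theta=e^{-k/n}.$$

Then $\|H_j\|_F^2=\sqrt{r(H_j)}\,f_j^2$. We control the slow directions from earlier layers and the fast directions from later layers. This is the Green's function method for exponential dichotomies [4]. What we need is its sharp prefactor $\kappa$.

**Lemma 6.** *Fix $1\le\ell<L$ and a real scale $n\in[p,d]$. There is an event of probability at least $1-de^{-8k}$ on which, for every $\Delta$ and all $1\le s\le\ell<t\le L$,*

$$\|H_\ell\|_F^2\le\sqrt{4p}\,f_\ell^2+C\kappa f_\ell\Big(\sqrt d\,\theta^{\ell-s}f_s+\sqrt d\,\theta^{t-\ell}f_t+\frac1{\sqrt n}\sum_{j=s+1}^t\theta^{|j-\ell|}\delta_jf_{j-1}\Big). \tag{4}$$

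*If $n\le2p$, the first term in the bracket and the summands with $j\le\ell$ may be omitted. If $n\ge d-2p$, the second term and the summands with $j>\ell$ may be omitted.*

On this event we call the pair $(\ell,n)$ *good*. The event may involve auxiliary randomness. This is harmless, since the conclusions we draw from it concern only the weights.

*Proof.* Let $n_-=\max(0,\lfloor n\rfloor-2p)$ and $n_+=\min(d,\lfloor n\rfloor+2p)$. Then $q=n_+-n_-$ lies in $[2p,4p]$.

Apply Lemma 5(a) with $\nu=n_-$, and let $Y_j$ be the first $n_-$ rows of $O_j$. With independent auxiliary randomness, apply Lemma 5(b) with $\nu=n_+$, and let $Z_j$ be the first $d-n_+$ rows. Taking $A_j$ from the first application and $B_j$ from the second,

$$Y_jW_j=A_jY_{j-1},\qquad Z_jW_j=B_jZ_{j-1}.$$

The matrices $Y_\ell$, $Z_\ell$, $(A_j)_{j\le\ell}$ and $(B_j)_{j>\ell}$ are all independent. Let $(\alpha\ \ \beta)$ be the pseudo-inverse of the stacked matrix $\binom{Y_\ell}{Z_\ell}$. Then $\Pi=\alpha Y_\ell+\beta Z_\ell$ is almost surely an orthogonal projection of corank $q$.

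*Step 1: an identity.* Define

$$G_j=\begin{cases}n^{-(\ell-j)/2}\,\alpha A_\ell\cdots A_{j+1}Y_j,&j\le\ell,\\ -\,n^{(j-\ell)/2}\,\beta B_{\ell+1}^{-1}\cdots B_j^{-1}Z_j,&j>\ell.\end{cases}$$

Multiply (1) by $Y_j$ and solve forwards from $s$. Multiply it by $Z_j$ and solve backwards from $t$. Together these give

$$\Pi H_\ell=G_sH_s-G_tH_t+n^{-1/2}\sum_{j=s+1}^tG_j\Delta_jH_{j-1}. \tag{5}$$

If $n\le2p$, then $Y_j$ has no rows and $G_j=0$ for $j\le\ell$. If $n\ge d-2p$, then likewise $G_j=0$ for $j>\ell$.

*Step 2: moments of $G_j$.* By rotation invariance, $|\alpha x|$ has the same law for all unit vectors $x$. For the first basis vector it equals $1/\rho$, where $\rho$ is the distance from the first row of $Y_\ell$ to the span of all other rows of $Y_\ell$ and $Z_\ell$.

Given those other rows, the first row is uniform on the unit sphere of a space of dimension $m=d-n_-+1$. The distance $\rho$ is the length of its projection on a subspace of dimension $q+1$. Hence $\rho\chi_m\sim\chi_{q+1}$ for an independent $\chi_m$. Jensen's inequality gives $\|\chi_m^{-1}\|_p\ge m^{-1/2}$. Using (2), and arguing in the same way for $\beta$,

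$$[\alpha]^2\le\frac{d-n_-+1}{p}\le \frac{Ca}k,\qquad[\beta]^2\le\frac{n_++1}{p}\le \frac{Cn}k .$$

When the blocks are non-empty, (3) gives $[n^{-1/2}A_j]^2\le1-p/n$ and $[n^{1/2}B_j^{-1}]^2\le n/(n+p)$. Both are at most $\theta^4$.

The final factor $Y_j$ or $Z_j$ of $G_j$ does not affect $\sigma_{\max}$. Without it, the matrix has at most $n$ columns if $j\le\ell$, and at most $a$ columns if $j>\ell$. Independence and Lemma 4 yield

$$\overline\sigma(G_j)\le C\kappa\,\theta^{2|j-\ell|}.$$

By Markov's inequality, $\sigma_{\max}(G_j)\le eC\kappa\,\theta^{|j-\ell|}$ holds for all $j$, except with probability at most $e^{-p}\sum_{i\in\mathbb Z}\theta^{p|i|}\le de^{-8k}$.

*Step 3: conclusion.* We have $\langle(I-\Pi)H_\ell,H_\ell\rangle\le\sqrt q\,f_\ell^2$. For any matrix $U$, two applications of Cauchy–Schwarz give

$$|\langle UH_j,H_\ell\rangle|\le\|U\|_F\|H_\ell H_j^\top\|_F\le\|U\|_F\,f_jf_\ell .$$

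Take the inner product of (5) with $H_\ell$. The bounds $\|G_j\|_F\le\sqrt d\,\sigma_{\max}(G_j)$ and $\|G_j\Delta_j\|_F\le\sigma_{\max}(G_j)\delta_j$ now give (4). ∎

## C Warm-up: the lower bound at a fixed scale

*Proof of Theorem 3(a).* By Markov's inequality, with probability at least $1-d^2e^{-8k}\ge1-e^{-k}$, at most $L/d$ layers $\ell<L$ fail to be good at scale $n$. Work on this event. Rescale all $H_\ell$ by a common factor so that $L^{-1}\sum_\ell f_\ell^4=1$. Then $\sqrt R=L^{-1}\sum_\ell\|H_\ell\|_F^2$.

For the bad layers and for $\ell=L$, use $\|H_\ell\|_F^2\le\sqrt d\,f_\ell^2$. By Cauchy–Schwarz they contribute at most $\sqrt2$ to the average. For the good layers, use (4) with $s=1$ and $t=L$.

- The term $\sqrt{4p}\,f_\ell^2$ contributes at most $\sqrt{4p}$.
- Since $f_j\le L^{1/4}$ and $\sum_{i\in\mathbb Z}\theta^{|i|}\le Cn/k$, the two boundary terms contribute at most $Cd^{5/2}L^{-1/2}\le C$.
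- For each lag $i$, Hölder's inequality gives $L^{-1}\sum_\ell f_\ell\,\delta_{\ell+i}\,f_{\ell+i-1}\le\sqrt D$. So the sum contributes at most $C\kappa n^{-1/2}(n/k)\sqrt D=C\sqrt{kD/\Phi_n(k)}$.

Hence, for an absolute constant $C_0\ge1$ and every $\Delta$,

$$R\le C_0\,k\,\big(1+D/\Phi_n(k)\big).$$

Apply this with $k'=\lfloor k/(2C_0)\rfloor\ge\log d$ in place of $k$. If $R\ge k$, then $D\ge\Phi_n(k')\ge c\,\Phi_n(k)$. ∎

## D Main theorem: proof of the lower bound

*Proof sketch.* The perturbation may now change the growth rate of the signal along the network, so no single scale $n$ suffices. We touch the logarithm of the signal from above by a convex curve whose slopes run through all scales. The idea is borrowed from the sliding paraboloids of elliptic theory [16]. At a contact point, Lemma 6 forces a large perturbation nearby. We then slide the curve and show that the same perturbation cannot be counted too often.

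*Proof of Theorem 1(a).* We prove the bound for every $\Delta$ that keeps rank $C_1k$, where $C_1$ is a large absolute constant. Replacing $k$ by $\lfloor k/C_1\rfloor$ then gives the theorem.

In this proof $f_j>0$ refers to (1) at scale $1$. At scale $n$ it becomes $n^{-j/2}f_j$.

*Step 1: the curve.* Set

$$\tau=\lceil3(d/k)\log(d/k)\rceil,\qquad\eta=\frac k{2\tau},\qquad i_*=\Big\lfloor\frac{d-p}\eta\Big\rfloor\le d^2 .$$

For $0\le i\le i_*$, let $n_i=p+\eta i$ and $b_i=(n_1\cdots n_i)^{1/2}$, with $b_0=1$.

Consider the integer shifts $z$ with $\tau<z\le L-i_*-\tau$. There are at least $L/2$ of them. Call $z$ good if $(z+i,n_i)$ is good for all $0\le i\le i_*$. Each shift is bad with probability at most $2d^3e^{-8k}$. So with probability at least $1-e^{-k}$ there are at least $L/4$ good shifts. This event does not involve $\Delta$.

For $z\le j\le z+i_*$, let $\omega_z(j)$ be proportional to $f_j/b_{j-z}$, normalized to have maximum $1$. Put $\omega_z(j)=0$ for all other $j$.

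*Step 2: a contact point.* Fix a good $z$. Let $\ell=z+i$ maximize $\omega_z$, and apply (4) with $n=n_i$, $s=\ell-\tau$ and $t=\ell+\tau$.

If $s<z$, then $n\le2p$. If $t>z+i_*$, then $n\ge d-2p$. By the last part of Lemma 6, only those $f_j$ with $z\le j\le z+i_*$ therefore occur.

For $|i'-i|\le\tau$ we have $|n_{i'}-n|\le k/2$, and so $|\log(n_{i'}/n)|\le k/n$. Every $f_j$ that occurs thus satisfies

$$\frac{n^{-j/2}f_j}{n^{-\ell/2}f_\ell}=\omega_z(j)\,\frac{b_{j-z}}{b_i}\,n^{(\ell-j)/2}\le\omega_z(j)\,\theta^{-|j-\ell|/2}.$$

Divide (4) by $n^{-\ell}f_\ell^2$. We have $\kappa\le d/k$, $\kappa n^{-1/2}\le\sqrt d/k$ and $\theta^{\tau/2}\le(k/d)^{3/2}$. Hence

$$\sqrt{r(H_\ell)}\le C\sqrt k+\frac{C\sqrt d}k\sum_j\delta_{j+1}\,\omega_z(j).$$

With $C_1=4C^2$, every good shift satisfies

$$\sum_j\delta_{j+1}\,\omega_z(j)\ge k^{3/2}/\sqrt d. \tag{6}$$

*Step 3: summing over shifts.* Let $S(j,j')=\sum_z\omega_z(j)\omega_z(j')$. Then $S(j,j)\le i_*+1\le2d/\eta$, and $S(j,j')=0$ if $|j-j'|>i_*$.

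Let $0<j'-j\le i_*$. The shifts for which both factors are positive form an interval. On it, put $y_z=\log(\omega_z(j')/\omega_z(j))$. The normalization and the $f$'s cancel in the increments:

$$y_{z+1}-y_z=\frac12\log\frac{n_{j'-z}}{n_{j-z}}\ge\frac{\eta\,(j'-j)}{2d}.$$

Since $\omega_z\le1$, we have $\omega_z(j)\omega_z(j')\le e^{-|y_z|}$. Two geometric series give

$$S(j,j')\le \frac{6d}{\eta\,(j'-j)} .$$

The symmetric non-negative matrix $S$ therefore has row sums, and hence operator norm, at most

$$C(d/\eta)\log(i_*+1)\le C(d/k)^2\log^2(d/k).$$

Square (6) and sum over the good shifts:

$$\frac L4\cdot\frac{k^3}d\le\sum_{j,j'}S(j,j')\,\delta_{j+1}\delta_{j'+1}\le C\,\frac{d^2}{k^2}\log^2(d/k)\cdot LD .$$

This is the claimed bound. ∎

## E Details: the pre-training constructions

In this section $n$ is an integer with $k\le cn$, and $T=\lceil n/k\rceil$. The letter $\Xi$ denotes a standard Gaussian matrix with $k$ columns, independent of everything else. We say that a random matrix $A$ *has size* $\lambda$ if $c\lambda\le\underline\sigma(A)\le\overline\sigma(A)\le C\lambda$.

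**Lemma 7.** *Let $P$ be a product of $i$ independent copies of an $m\times m$ forward or backward factor $F$ of index $\nu$, with $m\ge2p$ and $|\nu-n|\le4p$. Then $\overline\sigma(P\Xi)\le C\sqrt m\,[F]^i$. If $i\le2T$, then $P\Xi$ has size $\sqrt m$.*

*Proof.* By (3), $|P\Xi x|$ and $h_x(P\Xi)$ are distributed as $\chi_m$ and $\chi_{m-k+1}$, respectively, times $i$ independent variables with the laws listed there. By (2), each of these $i$ variables and its reciprocal has $L^p$ norm at most $1+Ck/n$. Apply (2) to the first factor, and then Lemma 4. ∎

**Lemma 8.** *Let $u=\sum_iP_i\Gamma_iv_i$ be a finite sum, where the $P_i$ are $m\times m$ with $m\ge k$, and the $v_i$ have $k$ columns. Suppose that the $\Gamma_i$ are independent standard Gaussian matrices, and that the three families $(P_i)$, $(\Gamma_i)$, $(v_i)$ are independent. Then*

$$\overline\sigma(u)^2\le4\sum_i\overline\sigma(P_i^\top\Xi)^2\,\overline\sigma(v_i)^2,\qquad\underline\sigma(u)^2\ge\frac14\sum_i\underline\sigma(P_i^\top\Xi)^2\,\underline\sigma(v_i)^2 .$$

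We prove Lemma 8 at the end of the section.

*Proof of Theorem 3(b).* We build well-conditioned $d\times k$ matrices that almost solve the unperturbed recursion, and then absorb the error into the weights. Extend $(W_j)$ by independent copies to $-2T<j\le L+T$.

*Step 0: coordinates.* Let $n_1=n+2p$ if $d-n\ge4p$, and $n_1=d$ otherwise. Let $n_2=n-2p$ and $K=n_1-n_2\ge2p$. Apply Lemma 5(a) with $\nu=n_1$. Then apply Lemma 5(b), with $\nu=n_2$, to the resulting $n_1\times n_1$ Gaussian blocks.

This gives orthonormal coordinates $(w,u,u')$ in each layer, of dimensions $K$, $n_2$ and $d-n_1$. In them $W_j$ acts by

$$(w,u,u')\longmapsto\Big(B_jw,\ \ \Gamma_jw+A_ju,\ \ \Gamma_j'\tbinom wu+B_j'u'\Big).$$

Here $B_j^2\sim\mathcal W_K(n_1)$ and $(B'_j)^2\sim\mathcal W_{d-n_1}(d)$, and the other blocks are standard Gaussian. All blocks are independent, because the second change of coordinates only multiplies the $\Gamma'_j$ by orthogonal matrices independent of them.

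*Step 1: the band.* Let $\varphi(x)=\max(0,1-|x-1|)$, and let $\Xi_i$ be independent $K\times k$ standard Gaussian matrices. For $-T\le j\le L+T$, set

$$w_j=K^{-1/2}\sum_{i:\,iT<j}\varphi(j/T-i)\;n^{-(j-iT)/2}B_j\cdots B_{iT+1}\,\Xi_i .$$

At most two coefficients are non-zero, and they sum to one. By Lemmas 7 and 8, $w_j$ has size $1$. The residual $E_j=w_j-n^{-1/2}B_jw_{j-1}$ is a sum of two such terms with coefficients $\pm1/T$. Hence

$$\overline\sigma(E_j)\le Ck/n. \tag{7}$$

*Step 2: the slow directions.* Solve $u_j=n^{-1/2}(\Gamma_jw_{j-1}+A_ju_{j-1})$ forwards from $u_{-T}=0$:

$$u_j=\sum_{i=0}^{j+T-1}\big(n^{-i/2}A_j\cdots A_{j-i+1}\big)\,\Gamma_{j-i}\,\big(n^{-1/2}w_{j-i-1}\big).$$

Lemmas 7 and 8 give $\overline\sigma(u_j)^2\le C\sum_{i\ge0}(1-p/n)^i\le Cn/k$. For $j\ge0$, the first $T$ terms give $\underline\sigma(u_j)^2\ge cn/k$. So $v_j=\binom{w_j}{u_j}$ has size $\sqrt{n/k}$ for $0\le j\le L+T$.

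*Step 3: the fast directions.* If $n_1=d$, there are no fast directions, and $\sqrt{n/k}$ is already of order $\kappa$. Otherwise $d-n_1$ is at least $2p$ and of order $a$. Solve $u_j'=n^{-1/2}(\Gamma_j'v_{j-1}+B_j'u_{j-1}')$ backwards from $u'_{L+T}=0$:

$$u_j'=-\sum_{i=1}^{L+T-j}\big(n^{i/2}(B'_{j+1})^{-1}\cdots(B'_{j+i})^{-1}\big)\,\Gamma'_{j+i}\,\big(n^{-1/2}v_{j+i-1}\big).$$

The factors are backward factors of index $n+2p$. For $1\le j\le L$, Lemmas 7 and 8 give

$$\overline\sigma(u_j')^2\le \frac{Ca}k\sum_{i\ge1}\Big(\frac n{n+p}\Big)^i\le C\kappa^2,\qquad\underline\sigma(u'_j)^2\ge \frac{cTa}k\ge c\kappa^2 .$$

Let $J_j$ be $(w_j,u_j,u_j')$ written in the original coordinates. It has size $\kappa$ for $1\le j\le L$. Steps 2 and 3 solve their equations exactly, so $J_j-n^{-1/2}W_jJ_{j-1}$ has the same singular values as $E_j$.

*Step 4: the weights.* By Markov's inequality there is a constant $C_2\ge1$ such that, for each $j$, all singular values of $J_j$ lie in $[\kappa/C_2,C_2\kappa]$ except with probability $e^{-2p}\le d^{-16}$. When this fails, call $j$ exceptional and replace $J_j$ by $\kappa\binom{I_k}0$. With $^+$ denoting the pseudo-inverse, put

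$$\Delta_j=(\sqrt n\,J_j-W_jJ_{j-1})\,J_{j-1}^+\qquad(2\le j\le L).$$

Then $n^{-1/2}(W_j+\Delta_j)J_{j-1}=J_j$.

If neither $j-1$ nor $j$ is exceptional, then $\delta_j^2\le Ckn\,\sigma_{\max}(E_j)^2/\kappa^2$. In all cases $\delta_j^2\le C(nk+\|W_j\|_F^2)$. By (7) and Cauchy–Schwarz,

$$\mathbb E\delta_j^2\le \frac{Ck^3}{n\kappa^2}+Cd^{-6}. \tag{8}$$

For the first layer, choose $V\in\mathbb R^{N\times k}$ with orthonormal columns in the row space of $X$. Let $W_1+\Delta_1$ be the positive multiple of $J_1V^\top X^+$ with Frobenius norm $d$. This contributes at most $4d^2/L\le4d^{-3}$ to $\mathbb ED$. Since $k^3/(n\kappa^2)=\Phi_n(k)\ge d^{-3}$, we obtain $\mathbb ED\le C\Phi_n(k)$.

Every $H_j$ is now the same positive multiple of $J_jV^\top$. So each has $k$ non-zero singular values, and across all layers these lie within a factor $C_2^2$. It follows that $r(H_j)\ge ck$ and $R\ge ck$. Running the construction with a large constant multiple of $k$ completes the proof. ∎

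*Proof of Theorem 1(b).* Keeping rank $k$ does not depend on the scale. Apply Theorem 3(b) with $n=\lfloor d/2\rfloor$. ∎

*Proof of Theorem 2(b).* Take $n=d$. Run Step 1 in the original coordinates, with $K=d$ and $W_j$ in place of $B_j$. Then run Step 4 with $J_j=w_j$ and with $1$ in place of $\kappa$. The matrix $\Delta_j$ uses no later weights, and (8) gives $\mathbb ED\le Ck^3/d$. As before, replace $k$ by a constant multiple. ∎

**Postponed proof.**

*Proof of Lemma 8.* Condition on all $P_i$ and $v_i$, and fix a unit vector $x$. The vector $ux$ is centred Gaussian with covariance $\sum_i|v_ix|^2P_iP_i^\top$. Hence $|ux|^2$ is distributed as $\sum_i|v_ix|^2|P_i^\top g|^2$, where $g$ is the first column of $\Xi$. Minkowski's inequality in $L^{p/2}$, independence and Lemma 4 give the upper bound.

For the lower bound, let $\Sigma=\sum_i\sigma_{\min}(v_i)^2P_iP_i^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. The conditional covariance of $u$ is

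$$\sum_iP_iP_i^\top\otimes v_i^\top v_i\succeq\Sigma\otimes I_k .$$

So $u$ is distributed as $\Sigma^{1/2}\Xi$ plus an independent matrix. After rotating the columns, we may assume that $x$ is the first basis vector.

Then $h_x(u)$ is the distance from the first column of $u$ to the span of the others. It has the form $|Q(\Sigma^{1/2}g+b)|$, where $Q$ is an orthogonal projection of corank at most $k-1$ and $(Q,b)$ is independent of $g$. Anderson's inequality [1] states that shifting a centred Gaussian vector cannot increase the probability of a symmetric convex set. Together with eigenvalue interlacing, it shows that $h_x(u)^2$ stochastically dominates $\sum_{j\ge k}\lambda_jg_j^2$.

Now write $\Xi$ in an eigenbasis of $\Sigma$. Let $y$ be a unit vector that is orthogonal to its first $k-1$ rows and depends only on them. Then $\sum_{j\ge k}\lambda_jg_j^2$ is distributed as

$$|\Sigma^{1/2}\Xi y|^2=\sum_i\sigma_{\min}(v_i)^2|P_i^\top\Xi y|^2\ge\sum_i\sigma_{\min}(v_i)^2\,\sigma_{\min}(P_i^\top\Xi)^2 .$$

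Remove the conditioning. The reverse Minkowski inequality with exponent $-p/2$, independence and Lemma 4 give the lower bound. ∎

## F Analysis for layer-wise pre-training

*Proof of Theorem 2(a).* We use the potential

$$\psi(H)=\log\det(I+HH^\top),\qquad\Psi(H)=\psi\big(\sqrt k\,H/\|H\|_F\big)\in[0,k].$$

Fix $\ell\ge2$ and condition on $H=H_{\ell-1}$. Since the procedure is layer-wise, $W=W_\ell$ is still standard Gaussian. Rescale $H$ so that the eigenvalues of $HH^\top$ satisfy $\sum_i\lambda_i=k$. Then $r(H)\ge k$ means $\sum_i\lambda_i^2\le k$. The matrix $H_\ell$ is a multiple of $V+E$, where $V=WH/\sqrt d$ and $E=\Delta_\ell H/\sqrt d$.

*Step 1: a Gaussian layer lowers the potential.* We can write $VV^\top=\sum_i\lambda_i\xi_io_io_i^\top$. Here the $\xi_i\sim\chi_d^2/d$ and the uniform unit vectors $o_i$ are all independent. Put $\lambda_i'=k\lambda_i\xi_i/\sum_j\lambda_j\xi_j$. By the Cauchy–Binet formula,

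$$e^{\Psi(V)}=\sum_{S\subseteq\{1,\dots,d\}}\ \prod_{i\in S}\lambda_i'\cdot\det\big(\langle o_i,o_j\rangle\big)_{i,j\in S}.$$

By Gram–Schmidt, the determinant has mean $\prod_{0\le i<|S|}(1-i/d)\le e^{-|S|(|S|-1)/(2d)}$. Jensen's inequality gives

$$\mathbb E[\Psi(V)\mid\xi]\le\sum_i\log(1+\lambda_i')+\log\mathbb E_M\,e^{-M(M-1)/(2d)}, \tag{9}$$

where $M$ is a sum of independent Bernoulli variables with means $\lambda_i'/(1+\lambda_i')$.

For the first term, convexity gives $k/\sum_j\lambda_j\xi_j\le\sum_j(\lambda_j/k)\xi_j^{-1}$. Hence $\mathbb E\lambda_i'\le\lambda_i\,d/(d-2)$. By concavity, the first term has mean at most $\Psi(H)+2k/(d-2)$.

The second term is never positive. With probability at least $1/2$, all $\xi_i$ lie in $[1/2,2]$. In that case $\sum_i(\lambda_i')^2\le16k$, and Cauchy–Schwarz gives

$$\mu:=\mathbb E_MM\ge \frac{k^2}{k+\sum_i(\lambda_i')^2}\ge \frac k{17}\ge4 .$$

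Put $b=\mu/4\le d$. We have $M(M-1)\ge2bM-(b+\tfrac12)^2$ and $\mathbb E_Me^{-bM/d}\le e^{-\mu b/(2d)}$. So the second term of (9) is then at most $-\mu^2/(20d)$. As $k$ is large,

$$\mathbb E\Psi(V)\le\Psi(H)-ck^2/d. \tag{10}$$

*Step 2: the effect of the perturbation.* Every non-zero $A$ satisfies $\Psi(A)\le\psi(A)+(k-\|A\|_F^2)_+$, because $x\mapsto\log(1+x)$ is increasing and 1-Lipschitz on $[0,\infty)$. Also, the gradient of $\psi$ has singular values $2\sigma/(1+\sigma^2)\le1$, so $\psi$ is 1-Lipschitz in the nuclear norm $\|\cdot\|_*$.

Apply both facts to $A=\zeta(V+E)$, where $\zeta=\sqrt k/\|V\|_F$:

$$\Psi(H_\ell)\le\Psi(V)+\zeta\|E\|_*+2\zeta^2|\langle V,E\rangle|\le\Psi(V)+\Big(\zeta+\frac{2\zeta^2\sigma_{\max}(W)}{\sqrt d}\Big)\sqrt{\frac kd}\;\delta_\ell .$$

The second inequality uses $\|H\|_F=\sqrt k$ and $\|HH^\top\|_F\le\sqrt k$. The bracket has bounded second moment, since $\zeta^2\le\sum_j(\lambda_j/k)\xi_j^{-1}$ and $\mathbb E\sigma_{\max}(W)^4\le Cd^2$. With (10) and Cauchy–Schwarz,

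$$\mathbb E\Psi(H_\ell)\le\mathbb E\Psi(H_{\ell-1})-ck^2/d+C\sqrt{k/d}\,(\mathbb E\delta_\ell^2)^{1/2}.$$

Summing over $2\le\ell\le L$ gives

$$c(L-1)k^2/d\le k+CL\sqrt{k/d}\,\sqrt{\mathbb ED}.$$

Since $L\ge d^5$, this implies $\mathbb ED\ge ck^3/d$. ∎
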